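\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Lr}{\mathcal{L}_n^{\mathrm{reg}}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\begin{abstract}
Consider the model $Y=g(X)+U$ in which the regressor takes $K$ values and an instrument, independent of $U$, takes $K-d$ values. For a binary instrument, Loh (2019) gave an estimator that is $\sqrt n$-consistent at each distribution satisfying an identification condition and a rank condition. We ask how much of this accuracy can be had uniformly, and judge a confidence set for $g(1)-g(2)$ by its expected Lebesgue measure. We assume that $g$ and an exponential moment of $U$ are bounded, and we fix a first stage satisfying a vector form of Loh's relevance condition. The rate $n^{-1/(d^2+d+2)}$ is then always attainable. If the instrument shifts the probabilities of categories $1,\dots,j$ by equal amounts, where $j\ge2$, no procedure improves on $n^{-1/(2j(d+2-j))}$, even over point identified distributions that satisfy the rank condition. Writing rates as $n^{-1/(2m)}$, the worst value of $m$ over first stages is therefore of order $d^2$. We find it within a factor of two, and exactly for $d=1,2$. For a binary instrument with $K-1$ equal shifts and large $K$, independence of order $K^2$ moments is necessary and sufficient for $m=O(K^2)$. If only $K+1$ moments are assumed independent, $m$ grows faster than every power of $K$.
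\end{abstract}

\title[Uniform Inference with Independent, Discrete Instruments]{A Quadratic Worst-Case Exponent for Uniform Inference with Independent, Discrete Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\tableofcontents

\section{Introduction}

Let an outcome $Y$ and an endogenous regressor $X$ with $K$ support points be linked by
\[
Y=g(X)+U,
\]
and let $W$ be an instrument with $K-d$ support points. We call $d$ the degree of underidentification. When $d\ge1$, the restriction $\E[U|W]=0$ gives too few equations to determine $g$; see \cite{FH2015}. Independence of $U$ and $W$ gives infinitely many more. These are used for efficient estimation in \cite{P2017}, and for continuous regressors in \cite{D2014,CFF2019}.

Loh \cite{L2019} showed that a binary independent instrument can go a long way, however large $K$ is. Suppose that the instrument changes the probability of every nonempty strict subset of the support of $X$. Then independence of the first $K$ moments of $U$ leaves at most $K!$ candidates for $g$ (Corollary 3.3 there). Point identification can fail (Theorem 3.4), but it holds generically once $K+1$ moments are independent (Proposition 3.5). Under point identification and a rank condition, an estimator built from these $K+1$ moments is $\sqrt n$-consistent and asymptotically normal (Theorem 4.4).\footnote{A related journal article is \cite{L2023}. The statements and numbers quoted here refer to the arXiv paper \cite{L2019}.}

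The last result concerns one distribution at a time. We study how far it can be improved to a guarantee that is uniform in the unknown distribution of the error. The first stage is held fixed, so the instrument is not weak. We judge a confidence set for a contrast of $g$ by its Lebesgue measure. This criterion charges nothing for finitely many observationally equivalent values. We write rates as $n^{-1/(2m)}$ and call $m$ the exponent, so that $m=1$ is the parametric case. Section \ref{S:model} gives the model, in which $g$ and an exponential moment of $U$ are bounded and the first stage satisfies a relevance condition.

In Section \ref{S:full} we show that, under full independence and for $d\ge1$, the worst exponent over first stages satisfies
\[
\left\lfloor\frac{(d+2)^2}{4}\right\rfloor\le m\le\binom{d+1}{2}+1 .
\]
The upper bound, Theorem \ref{T:upper}, holds for every relevant first stage. It is polynomial in $d$, although the B\'ezout number of Loh's equations is factorial. The lower bound, Theorem \ref{T:lower}, holds when the instrument shifts enough categories, including the two being compared, by equal amounts. It remains true if we keep only point identified distributions that satisfy the rank condition. For example, take a binary instrument that moves subjects from a control into each of $K-1$ treatments with equal probability. The optimal rate for comparing two treatments is exactly $n^{-1/4}$ for $K=3$ and exactly $n^{-1/8}$ for $K=4$. For $K=10$ it lies between $n^{-1/50}$ and $n^{-1/74}$.

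Section \ref{S:moments} keeps this binary design and assumes only that the first $q$ moments of $U$ are independent of $W$. If $K\le q=o(K^2)$, the exponent is at least of order $K^3/\sqrt q$. Hence order $K^2$ moments are necessary, as well as sufficient, for an exponent of order $K^2$. For $q=K+1$, the number that is generically enough for identification in \cite{L2019}, the exponent is at least $K^{(1-o(1))\log_2\log K}$.

The closest precedent we know for such a gap between pointwise and uniform rates is the work of Heinrich and Kahn \cite{HK2018} on finite mixtures, where the exponent is linear in the number of components. Our proofs also borrow from the study of linear dependence among powers of polynomials \cite{NS1979,R2001}. Section \ref{S:discussion} describes these connections and what remains open. The proofs are collected in Section \ref{S:proofs}.

\section{Model and Criterion}\label{S:model}

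Let $X\in[K]\equiv\{1,\dots,K\}$ and $W\in\{0,1,\dots,r\}$, where $r\ge1$ and $d\equiv K-1-r\ge0$. We treat functions on $[K]$ as vectors, and $\norm{\cdot}$ is the maximum norm. Write $p$ for the law of $(X,W)$, put $p_k(w)\equiv\Prb(X=k|W=w)$, and define the \emph{shift} of category $k$ by
\[
a_k\equiv\big(p_k(w)-p_k(0)\big)_{w=1}^r\in\R^r .
\]
The shifts sum to zero.

\begin{asm}\label{A:1}
(i) $\Prb(X=k,W=w)>0$ for all $k,w$. (ii) The shifts span $\R^r$. (iii) $\sum_{k\in J}a_k\neq0$ for every nonempty $J\subsetneq[K]$.
\end{asm}

For a binary instrument, (iii) is Assumption 1 of \cite{L2019}, and it implies (ii).

For $q\in\{1,2,\dots\}$, let $\M_q(p)$ be the set of pairs $(P,g)$ in which $P$ is a law of $(Y,X,W)$ with $(X,W)\sim p$, $g\in[-1,1]^K$, and $U\equiv Y-g_X$ satisfies
\[
\E[U]=0,\qquad \E[e^{|U|}]\le2,\qquad \E[U^i|W]=\E[U^i]\quad(1\le i\le q).
\]
In $\M_\infty(p)$ the last condition is replaced by $U\indep W$.

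For $h\in\R^K$, let $\Psi_i(h)\in\R^r$ have coordinates
\[
\Psi_i^w(h)\equiv\E[(Y-h_X)^i|W=w]-\E[(Y-h_X)^i|W=0].
\]
When $q\ge K$, we call $(P,g)\in\M_q(p)$ \emph{regular} if $g$ is the only real solution of
\begin{equation}\label{E:system}
\E[Y-h_X|W=0]=0,\qquad \Psi_1(h)=\dots=\Psi_K(h)=0,
\end{equation}
and the Jacobian at $g$ of this system, with $\Psi_K$ left out, has rank $K$. For a binary instrument, a regular pair satisfies Assumptions 4 and 5 of \cite{L2019}. Loh's estimator is therefore $\sqrt n$-consistent at every regular pair.

We observe $n$ independent draws from $P$. Fix $\alpha\in(0,1)$. A confidence set is a data-dependent set $C_n\subset\R$ for which $\one_{x\in C_n}$ is jointly measurable in $x$ and the data. It is \emph{honest} over a class of pairs if $P(g_1-g_2\in C_n)\ge1-\alpha$ for every pair in the class. Define
\[
\Ln(p,q)\equiv\inf_{C_n\text{ honest over }\M_q(p)}\ \sup_{(P,g)\in\M_q(p)}\E_P[\Leb(C_n)].
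\]
Let $\Lr(p,q)$ be the same quantity with $\M_q(p)$ replaced, in both places, by its regular pairs. Then $\Lr(p,q)\le\Ln(p,q)$, and both are nonincreasing in $q$. We prove upper bounds for $\Ln$ and lower bounds for $\Lr$. Constants may depend on $p$, $q$ and $\alpha$, but not on $n$ or $(P,g)$.

Our arguments use a generating function. For $\R^r$-valued formal power series $c=(c_1,\dots,c_K)$, put
\begin{equation}\label{E:Phi}
\Phi_{c,h}(t)\equiv\sum_{k=1}^Kc_k(t)\,e^{th_k},
\end{equation}
and write $[t^i]$ for the coefficient of $t^i$. The choice
\begin{equation}\label{E:c}
[t^i]c_k^w=\frac{(-1)^i}{i!}\Big(\E[Y^i\one_{X=k}|W=w]-\E[Y^i\one_{X=k}|W=0]\Big)
\end{equation}
gives $c_k(0)=a_k$ and $[t^i]\Phi_{c,h}=(-1)^i\Psi_i(h)/i!$.

\section{Confidence Sets under Full Independence}\label{S:full}

\subsection{An Upper Bound for Every Relevant First Stage}

Throughout the paper,
\[
M\equiv\binom{d+1}{2}+1 .
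\]
Let $\widehat\Psi_i$ be the sample analogue of $\Psi_i$, where a mean over an empty cell is taken to be zero. Consider the test inversion set
\[
\widehat C_n\equiv\Big\{h_1-h_2:\ h\in[-1,1]^K,\ \norm{\widehat\Psi_i(h)}\le\eta_n\text{ for }1\le i\le M\Big\}.
\]

\begin{theorem}\label{T:upper}
Let Assumption \ref{A:1} hold and let $M\le q\le\infty$. There is a constant $C_1$, depending only on $K$, $r$ and $\min_w\Prb(W=w)$, such that $\widehat C_n$ with $\eta_n=C_1/(\alpha\sqrt n)$ is honest over $\M_q(p)$ for every $n$. It is a union of a bounded number of intervals, and
\[
\Ln(p,q)\le\sup_{(P,g)\in\M_q(p)}\E_P[\Leb(\widehat C_n)]\le C\,n^{-1/(2M)} .
\]
\end{theorem}

Neither point identification nor a rank condition on the Jacobian is assumed. The theorem rests on the following deterministic bound, in which a point counts as an interval.

\begin{proposition}\label{P:sublevel}
Let Assumption \ref{A:1} hold and fix $B<\infty$. There are constants $N$ and $C$ with the following property. Let $\eta>0$, and let $c_1,\dots,c_K$ be $\R^r$-valued polynomials of degree at most $M$ whose coefficients have norm at most $B$, with $c_k(0)=a_k$. Then
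\[
Z(c,\eta)\equiv\Big\{h_1-h_2:\ h\in[-1,1]^K,\ \norm{[t^i]\Phi_{c,h}}\le\eta\text{ for }1\le i\le M\Big\}
\]
is a union of at most $N$ intervals, each of length at most $C\eta^{1/M}$.
\end{proposition}

The idea is to follow a curve of approximate solutions and to sort the categories by the velocity of $h_k$ along it. We construct a differential operator that, applied to \eqref{E:Phi}, keeps one group $J$ of categories and removes the others. If the curve were too long, this would force $\sum_{k\in J}a_k=0$. The main difficulty is to bound the operator when velocities within a group are arbitrarily close to one another.

\subsection{A Lower Bound when Some Shifts are Equal}

\begin{theorem}\label{T:lower}
Let Assumption \ref{A:1} hold and suppose that $a_1=\dots=a_j$ for some $j\ge2$. Then $j\le d+1$, and there is $c_0>0$ such that, for every $n$,
\[
\Lr(p,\infty)\ge c_0\,n^{-1/(2m)},\qquad m=j(d+2-j).
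\]
\end{theorem}

The bound also applies to estimation. Suppose that a procedure reports $N$ numbers and that, at every regular pair, one of them is within $\delta_n$ of $g_1-g_2$ with probability at least $1-\alpha$. Then $\delta_n\ge c_0n^{-1/(2m)}/(2N)$.

The mechanism can be seen when $r=1$, $K=4$ and $a_1=a_2=\bar a$. Take
\[
c=(\bar a,\ \bar a,\ a_3-\bar at,\ a_4+\bar at),\qquad
h=\Big(x-\frac{a_3x^2}{2\bar a},\ -x-\frac{a_3x^2}{2\bar a},\ x^2,\ 0\Big).
\]
Then $\Phi_{c,h}$ is even in $x$, and its terms in $x^0$ and $x^2$ vanish. Moving the contrast by $2x$ thus disturbs every moment equation by only $O(x^4)$. In general we place the $j$ tied categories at Chebyshev nodes of scale $\ve$. Their joint contribution then varies only through one quantity of size $\ve^j$. The other categories cancel the first $d+2-j$ powers of that quantity, starting from the zeroth.

\begin{corollary}\label{C:main}
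Let $r,d\ge1$, let Assumption \ref{A:1} hold, and suppose that the first $\lceil(d+2)/2\rceil$ shifts are equal. With $m_d\equiv\lfloor(d+2)^2/4\rfloor$,
\[
c_0\,n^{-1/(2m_d)}\le\Lr(p,\infty)\le\Ln(p,\infty)\le C\,n^{-1/(2M)} .
\]
One always has $M<2m_d$. Both quantities are of exact order $n^{-1/4}$ when $d=1$, and of exact order $n^{-1/8}$ when $d=2$.
\end{corollary}

Such first stages exist for all $r,d\ge1$. Let $e_1,\dots,e_r$ be the standard basis of $\R^r$. Take $W$ uniform, $p_k(0)=1/K$, $a_k=K^{-2}e_1$ for $k\le d+1$, $a_{d+w}=K^{-2}e_w$ for $2\le w\le r$, and $a_K=-\sum_{k<K}a_k$. Assumption \ref{A:1}(iii) is clear for sets that omit $K$, and follows for the others by taking complements.

\section{Confidence Sets when Finitely Many Moments are Independent}\label{S:moments}

Theorem \ref{T:upper} uses about $d^2/2$ moments, which is far more than identification requires. We now show that this order cannot be reduced.

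\begin{asm}\label{A:2}
The instrument is binary and $a_1=\dots=a_{K-1}$.
\end{asm}

\begin{theorem}\label{T:moments}
Let Assumptions \ref{A:1} and \ref{A:2} hold. In each of the following cases there is $c_0>0$ such that $\Lr(p,q)\ge c_0\,n^{-1/(2m)}$ for every $n$.
\begin{enumerate}
\item[(i)] $K\le q\le j^2/9$, where $j=\lfloor(K-1)/3\rfloor$, and $m=j^2\lfloor j/(3\sqrt q)\rfloor$.
\item[(ii)] $q=K+1$ and $m=K^{L-1}$, where $L\ge2$ is an integer with $(8L)^{2^L}<K$.
\end{enumerate}
\end{theorem}

Let $K\to\infty$ with $K\le q=o(K^2)$. The exponent in (i) is then asymptotic to $K^3/(81\sqrt q)$, which is of larger order than $K^2$. In contrast, $q=\binom{K-1}2+1$ moments give an exponent of at most $\binom{K-1}2+1$, by Theorem \ref{T:upper}. In (ii) one may take $L=(1-o(1))\log_2\log K$, so the exponent eventually exceeds any fixed power of $K$. We have not optimized the numerical constants, and the theorem is informative only for large $K$.

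At a regular pair, moments beyond the $K$th add nothing to identification and do not change the pointwise $\sqrt n$ rate. Theorem \ref{T:moments} shows that assuming them to be independent can nevertheless reduce the uniform exponent from superpolynomial to quadratic.

\section{Discussion, Comparison with Related Results}\label{S:discussion}

Slow rates are familiar when the Jacobian of a system of moment conditions is singular. The rate $n^{-1/4}$ under second-order identification goes back to Sargan \cite{S1983}; see also \cite{DH2018,K2023}. Rates for set estimators are commonly derived from a polynomial minorant of the criterion function \cite{CHT2007}. In those papers the order of degeneracy is a hypothesis. Here it is derived from the first stage, uniformly in the distribution of the error. Inverting moment tests, as $\widehat C_n$ does, is standard \cite{SW2000}; our contribution is the bound on its size.

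For mixtures with at most $k$ components, Heinrich and Kahn \cite{HK2018} obtain the minimax rate $n^{-1/(4k-2)}$ together with the pointwise rate $n^{-1/2}$. Their lower bound matches moments of nearby atoms, and their upper bound groups atoms by the speed at which they merge. We use both ideas. Our problem differs because each category has its own unknown error distribution, so the weights in \eqref{E:Phi} are power series rather than numbers. This allows a category that moves very little to cancel a high moment produced by categories that move much more.

Two algebraic ideas come from work on Waring's problem for polynomials \cite{NS1979}. Reznick \cite[Theorem 1]{R2001} proves that the powers of $s$ pairwise nonproportional polynomials are dependent for at most $\binom{s-1}2$ exponents, by treating a Wronskian as a polynomial in the exponent. The degree count in Lemma \ref{L:separate} is the same as his. The norm bound in that lemma adapts the factorization method for twisted polynomials over nonarchimedean fields; see \cite{K2010}. The construction behind Theorem \ref{T:lower} is a real, approximate analogue of Molluzzo's roots-of-unity identity, which gives $s$ dependent powers with exponent about $s^2/4$ \cite[Example 12]{R2001}.

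Several questions remain. For $d\ge3$ the exponents in Corollary \ref{C:main} differ, beginning with $6$ and $7$. Our lower bounds require equal shifts, and we do not determine the exponent for a generic first stage, where it may be smaller. We give no upper bound for $q<M$. Finally, the constant in Proposition \ref{P:sublevel} is not explicit, so all rates are for fixed $K$ as $n$ grows.

\section{Appendix: Proofs}\label{S:proofs}

\subsection{Proof of Proposition \ref{P:sublevel}}

We use two standard facts, both found in \cite[Chapter 2]{BPR2006}.
\begin{enumerate}
\item[(F1)] The theory of real closed fields admits quantifier elimination. In particular, a first-order sentence about ordered fields, with parameters in a real closed field, holds in that field if and only if it holds in a given real closed extension.
\item[(F2)] If $\Bbbk$ is real closed, so is the field $\bigcup_{\nu\ge1}\Bbbk((\xi^{1/\nu}))$ of Puiseux series. A series is positive when its lowest nonzero coefficient is positive.
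\end{enumerate}

Order the field $\R(\tau)$ of rational functions so that $0<\tau<1$, and let $\Bbbk$ be its real closure. Let $\F_0\subset\F$ be the fields of Puiseux series in $\xi$ over $\R$ and over $\Bbbk$. For $x\in\F$ with lowest exponent $o$, put $|x|_*\equiv2^{-o}$, and put $|0|_*\equiv0$. This is a nonarchimedean absolute value. It equals $1$ on nonzero real numbers, and $-y\le x\le y$ implies $|x|_*\le|y|_*$.

The derivation $\mathrm d/\mathrm d\tau$ extends to the algebraic extension $\Bbbk$. Applying it to each coefficient gives a derivation $\partial$ of $\F$ with
\[
\partial\tau=1,\qquad\partial=0\text{ on }\F_0,\qquad|\partial x|_*\le|x|_* .
\]
Extend $\partial$ to $\F(t)$, and coefficientwise to $\F[[t]]$, with $\partial t=0$.

For $T\ge1$ and $f\in\F[t]$, let $\norm f_T\equiv\max_i|[t^i]f|_*T^i$. This Gauss norm is multiplicative, so it extends to a nonarchimedean absolute value on $\F(t)$. We have $\norm{\partial f}_T\le\norm f_T$ for polynomials, and hence for rational functions by the quotient rule.

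\begin{lemma}\label{L:separate}
Let $y\in\F_0$ have $\rho\equiv|y|_*\in(0,1]$. Let $v_1,\dots,v_s\in\F$, where $s\le d+2$ and $|v_k|_*\le\rho$ for all $k$, and put $J\equiv\{k:|v_k|_*<\rho\}$. Define $E_{i,k}\in\F[t]$ by
\[
E_{0,k}=1,\qquad E_{i+1,k}=\partial E_{i,k}+tv_kE_{i,k}.
\]
Then there are $Q,N_0,\dots,N_{s-1}\in\F[t]$, with $Q\ne0$ and $\deg Q\le M$, such that
\[
\sum_{i=0}^{s-1}N_iE_{i,k}=Q\,\one_{k\in J}\quad\text{for all }k,\qquad\norm{N_i}_1\le\rho^{-M}\norm Q_1\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Equal values of $v_k$ impose the same equation, so we may assume that the $v_k$ are distinct. If $s=1$, take $Q=1$ and $N_0=\one_{1\in J}$. Let $s\ge2$.

\emph{Step 1: degrees.} The polynomial $E_{i,k}$ equals $t^iv_k^i$ plus terms of lower degree, and it is divisible by $t$ when $i\ge1$. Let $Q^\circ$ be the determinant of $(E_{i,k})_{0\le i<s,\,k\in[s]}$. Its coefficient of $t^{\binom s2}$ is the Vandermonde determinant of the $v_k$, so $Q^\circ$ has degree exactly $\binom s2$. Let $N_i^\circ$ be the same determinant with row $i$ replaced by $(\one_{k\in J})_k$. Each of these determinants has at least $s-2$ rows divisible by $t$. Put $Q\equiv Q^\circ/t^{s-2}$ and $N_i\equiv N_i^\circ/t^{s-2}$. Cramer's rule gives the required identity, and $\deg Q=\binom{s-1}2+1\le M$.

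It remains to prove that
\begin{equation}\label{E:largeT}
\norm{N_i}_T\le\norm Q_T\qquad\text{for every }T>1/\rho .
\end{equation}
Indeed, \eqref{E:largeT} gives $\norm{N_i}_1\le\norm{N_i}_T\le\norm Q_T\le T^M\norm Q_1$, and we can let $T$ decrease to $1/\rho$.

\emph{Step 2: annihilators.} Fix $T>1/\rho$. Let $\mathcal O\equiv\{f\in\F(t):\norm f_T\le1\}$. This is a local ring, and we use a bar for reduction to its residue field $\overline{\mathcal O}$. The derivation $\delta\equiv(ty)^{-1}\partial$ satisfies $\norm{\delta f}_T<\norm f_T$ for $f\neq0$.

Let $\mathcal O\langle D\rangle$ be the ring of finite sums $\sum_if_iD^i$, with $f_i\in\mathcal O$ and the multiplication rule $Df=fD+\delta f$. Since $\overline{\delta f}=0$, reduction of coefficients is a ring homomorphism onto the commutative ring $\overline{\mathcal O}[D]$.

Put $u_k\equiv v_k/y\in\mathcal O$. For each $k$, the rule $D\cdot f=\delta f+u_kf$ makes $\F(t)$ a left module over $\mathcal O\langle D\rangle$. Write $\Lambda[k]$ for the result of applying $\Lambda\in\mathcal O\langle D\rangle$ to $1$ in this module. Because $\partial(ty)=0$,
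\begin{equation}\label{E:Dk}
D^i[k]=(ty)^{-i}E_{i,k}.
\end{equation}

We claim that for every $I\subset[s]$ there is a monic $\Lambda_I\in\mathcal O\langle D\rangle$ of degree $|I|$ with
\[
\Lambda_I[k]=0\quad(k\in I),\qquad\overline{\Lambda_I}=\prod_{k\in I}(D-\bar u_k).
\]
Start from $\Lambda_\emptyset=1$. Given $\Lambda_I$ and $k\notin I$, let $f\equiv\Lambda_I[k]$ and set
\[
\Lambda_{I\cup\{k\}}\equiv(D-u_k-\delta f/f)\,\Lambda_I,
\]
omitting the term $\delta f/f$ if $f=0$. The new factor sends $f$ to zero in the $k$th module. Since $\norm{\delta f/f}_T<1$, it has coefficients in $\mathcal O$ and reduces to $D-\bar u_k$. This proves the claim.

\emph{Step 3: a B\'ezout identity.} We have $\bar u_k=0$ exactly when $k\in J$. Hence $\overline{\Lambda_J}$ and $\overline{\Lambda_{J^c}}$ are coprime. Consider the map
\[
(A,A')\mapsto A\Lambda_J+A'\Lambda_{J^c},\qquad\deg A<|J^c|,\quad\deg A'<|J|,
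\]
into the elements of $\mathcal O\langle D\rangle$ of degree less than $s$. It is a linear map between free left $\mathcal O$-modules of rank $s$. Its reduction is the Sylvester map of two coprime monic polynomials, which is invertible. Its determinant is therefore a unit of $\mathcal O$, and we can solve $A\Lambda_J+A'\Lambda_{J^c}=1$.

Write $A'\Lambda_{J^c}=\sum_{i<s}\pi_iD^i$, with $\pi_i\in\mathcal O$. Then $(A'\Lambda_{J^c})[k]=\one_{k\in J}$ for all $k$. By \eqref{E:Dk} and the invertibility of $(E_{i,k})$ over $\F(t)$, we get $N_i/Q=\pi_i(ty)^{-i}$. As $\norm{ty}_T>1$, this proves \eqref{E:largeT}.
\end{proof}

We now prove the proposition. By (F1), membership of $x$ in $Z(c,\eta)$ is decided by the signs of a fixed finite list of polynomials in $x$, $\eta$ and the coefficients of $c$. This bounds the number of intervals.

Suppose that the bound on their lengths fails. Then the following first-order sentence, with real parameters $B,a_1,\dots,a_K$, is true in $\R$. For every $C>0$ there are $c$ as in the proposition, $\eta>0$, $\ell>0$ and $x_0$ such that $\ell^M>C\eta$ and
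\begin{equation}\label{E:interval}
\text{every }x\in[x_0,x_0+\ell]\text{ belongs to }Z(c,\eta).
\end{equation}
By (F1) and (F2) the sentence holds in $\F_0$. Taking $C=1/\xi$, we obtain $c,\eta,\ell,x_0$ over $\F_0$ that satisfy \eqref{E:interval} and $|\eta|_*<|\ell|_*^M$. By (F1) again, \eqref{E:interval} holds in $\F$ for these parameters. Apply it to $x=x_0+\ell\tau$. We obtain $h\in\F^K$ with $|h_k|_*\le1$ and $\partial(h_1-h_2)=\ell$, such that
\begin{equation}\label{E:small}
|[t^i]\Phi^w_{c,h}|_*\le|\eta|_*\qquad(0\le i\le M,\ w\in[r]).
\end{equation}
The case $i=0$ holds because the shifts sum to zero.

Call a power series \emph{integral} if all its coefficients have $|\cdot|_*\le1$. The series $c_k^w$ and $e^{\pm th_k}$ are integral, and the bound \eqref{E:small} is preserved under linear combinations with integral multipliers. Multiplying by $e^{-th_1}$, we may assume that $h_1=0$. Put
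\[
v_k\equiv\partial h_k,\qquad\rho\equiv\max_k|v_k|_*,\qquad J\equiv\{k:|v_k|_*<\rho\}.
\]
Since $v_1=0$ and $v_2=-\ell$, we have $|\ell|_*\le\rho\le1$, and $J$ is a nonempty strict subset of $[K]$. Let $y$ be the power of $\xi$ with $|y|_*=\rho$.

Choose $S\subset[K]$ such that $(a_k)_{k\in S}$ is a basis of $\R^r$, and let $V(t)$ be the matrix with columns $c_k(t)$, $k\in S$. As $V(0)$ is real and invertible, the entries of $V(t)^{-1}$ are integral series over $\F_0$. Fix any coordinate $\psi$ of $V^{-1}\Phi_{c,h}$. It has the form
\[
\psi=\sum_kb_k(t)e^{th_k},
\]
where the $b_k\in\F_0[[t]]$ are integral and at least $r-1$ of them vanish. The sum thus has at most $K-r+1=d+2$ nonzero terms. Also $|[t^i]\psi|_*\le|\eta|_*$ for $i\le M$, and the same bound holds for every $\partial$-derivative of $\psi$.

Apply Lemma \ref{L:separate} to the $v_k$ with $b_k\ne0$. Since $\partial^i\psi=\sum_kb_kE_{i,k}e^{th_k}$, we get
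\begin{equation}\label{E:separated}
\sum_iN_i\,\partial^i\psi=Q\,\psi_J,\qquad\psi_J\equiv\sum_{k\in J}b_ke^{th_k}.
\end{equation}
Let $i_0\le M$ be the least index with $|[t^{i_0}]Q|_*=\norm Q_1$, and compare coefficients of $t^{i_0}$ in \eqref{E:separated}. On the left, the absolute value is at most $\rho^{-M}\norm Q_1|\eta|_*<\norm Q_1$. On the right, $\psi_J$ is integral, so the coefficient is $\psi_J(0)\,[t^{i_0}]Q$ plus terms of absolute value less than $\norm Q_1$. It follows that $|\psi_J(0)|_*<1$.

But $\psi_J(0)$ is a coordinate of the real vector $V(0)^{-1}\sum_{k\in J}a_k$, so it must be zero. The coordinate was arbitrary. Hence $\sum_{k\in J}a_k=0$, contrary to Assumption \ref{A:1}(iii). \qed

\subsection{Proof of Theorem \ref{T:upper}}

Let $\Xi_n\equiv\max_{i\le M}\sup_{h\in[-1,1]^K}\norm{\widehat\Psi_i(h)-\Psi_i(h)}$. By the binomial theorem, $\Xi_n$ is at most a constant times the sum of the absolute errors in estimating $\E[Y^i\one_{X=k}|W=w]$, over $0\le i\le M$ and all $k,w$. The conditional moments of $Y$ up to order $2M$ are uniformly bounded on $\M_q(p)$. Given the number $n_w$ of observations with $W=w$, each absolute error therefore has mean at most $C(1+n_w)^{-1/2}$. Since $\E[(1+n_w)^{-1}]\le(n\Prb(W=w))^{-1}$, we obtain $\E[\Xi_n]\le C_1n^{-1/2}$, with $C_1$ as described in the theorem.

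As $q\ge M$, we have $\Psi_i(g)=0$ for $i\le M$. Thus $g_1-g_2\in\widehat C_n$ whenever $\Xi_n\le\eta_n$, and Markov's inequality gives honesty. The number of intervals in $\widehat C_n$ is bounded by (F1), as before.

Finally, let $c$ be given by \eqref{E:c}, truncated at degree $M$. Its coefficients are uniformly bounded, and $\widehat C_n\subset Z(c,\eta_n+\Xi_n)$. Proposition \ref{P:sublevel} and Jensen's inequality give
\[
\E[\Leb(\widehat C_n)]\le NC\,(\eta_n+\E[\Xi_n])^{1/M},
\]
which is $O(n^{-1/(2M)})$. \qed

\subsection{From Approximate Identities to Lower Bounds}

We first show that regular pairs are dense in the sense we need. The argument follows the proofs of Theorem 3.2 and Proposition 3.5 in \cite{L2019}. We write $f(y,k|w)$ for the density of $(Y,X)$ given $W=w$.

\begin{lemma}\label{L:regular}
Let Assumption \ref{A:1} hold, let $K\le q\le\infty$, and let $(P,g)\in\M_q(p)$ have continuous, positive densities $f(\cdot,k|w)$. One can make the pair regular by adding to the $f(\cdot,k|1)$ smooth functions that are supported in $[-2,2]$ and have arbitrarily small supremum norm. This can be done without changing $p$, $g$ or the law of $(U,W)$.
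\end{lemma}

\begin{proof}
Choose $\omega\in\R^r$ with $\omega_1=1$ and $\omega\cdot\sum_{k\in J}a_k\ne0$ for every nonempty $J\subsetneq[K]$. Define $\mu_i\in\R^K$ by
\[
\mu_{i,k}\equiv\sum_{w=1}^r\omega_w\Big(\E[U^i\one_{X=k}|W=w]-\E[U^i\one_{X=k}|W=0]\Big).
\]
For $0\le i\le K$, the vector $\mu_i$ lies in the hyperplane $\mathcal H$ of vectors whose coordinates sum to zero. With $\Delta\equiv g-h$, the system \eqref{E:system} implies
\begin{equation}\label{E:scalar}
\sum_kp_k(0)\Delta_k=0,\qquad\sum_{i=0}^{\nu-1}\binom\nu i\sum_k\mu_{i,k}\Delta_k^{\nu-i}=0\quad(1\le\nu\le K).
\end{equation}

Take smooth functions $\chi_1,\dots,\chi_{K-1}$, supported in $[-1,1]$, with $\int u^\nu\chi_i(u)\,\mathrm du=\one_{\nu=i}$ for $0\le\nu\le K-1$. For small $x_1,\dots,x_{K-1}\in\mathcal H$, add $\sum_ix_{i,k}\chi_i(y-g_k)$ to $f(y,k|1)$. This preserves positivity, $p$ and the law of $(U,W)$. It replaces $\mu_i$ by $\mu_i+x_i$ for $1\le i\le K-1$.

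Since $\mu_0\neq0$, we can choose $x_1,\dots,x_{K-2}$ so that $\mu_0,\dots,\mu_{K-2}$ become a basis of $\mathcal H$. Consider \eqref{E:scalar} without the equation $\nu=K$. Its Jacobian at $\Delta=0$ has rows $(p_k(0))_k\notin\mathcal H$ and $\nu\mu_{\nu-1}$ for $1\le\nu<K$. It therefore has rank $K$.

This reduced system has finitely many solutions. To see this, it suffices to show that its leading forms have no common zero in $\mathbb C^K\setminus\{0\}$. At a common zero $\Delta$ we have $\sum_k\mu_{0,k}\pi(\Delta_k)=0$ for every polynomial $\pi$ of degree less than $K$. By Lagrange interpolation, $\mu_0$ sums to zero over each level set of $\Delta$. The choice of $\omega$ forces $\Delta$ to be constant, and the first equation then gives $\Delta=0$.

The reduced system does not involve $\mu_{K-1}$, and each of its nonzero real solutions $\Delta$ is nonconstant. For such a $\Delta$, the equation $\nu=K$ prescribes the value of $\mu_{K-1}\cdot\Delta$. It therefore confines $\mu_{K-1}$ to a proper affine subspace of $\mathcal H$. Choose $x_{K-1}$ so as to avoid these finitely many subspaces.
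\end{proof}

From here on, power series in $t$ may depend on $\ve\in(0,1]$ and $\theta\in\R$. We write $f=O(\ve^m)$ if each coefficient of $f$ is $O(\ve^m)$, uniformly in $\theta$. A series is \emph{bounded} if it is $O(1)$ and does not depend on $\theta$. A statement modulo $t^{q+1}$ concerns the coefficients of $t^0,\dots,t^q$, or all coefficients if $q=\infty$.

\begin{lemma}\label{L:transfer}
Let Assumption \ref{A:1} hold, let $K\le q\le\infty$, and let $m\ge1$ be an integer. Suppose that there are bounded $\R^r$-valued polynomials $c_k$, with $c_k(0)=a_k$ and with degrees bounded uniformly in $\ve$, and vectors $h=h(\ve,\theta)=O(\ve)$, such that:
\begin{enumerate}
\item[(a)] $\Phi_{c,h}=O(\ve^m)$ modulo $t^{q+1}$;
\item[(b)] for some $\kappa>0$ and every $\ve$, the values of $h_1-h_2$ cover an interval of length $\kappa\ve$ as $\theta$ varies.
\end{enumerate}
Then there is $c_0>0$ such that $\Lr(p,q)\ge c_0n^{-1/(2m)}$ for every $n$.
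\end{lemma}

\begin{proof}
Let $\varphi$ be a centered logistic density whose scale is small enough that $\int e^{|u|}\varphi(u)\,\mathrm du\le5/4$. Each derivative of $\varphi$ is $\varphi$ times a polynomial in the logistic distribution function. Hence
\begin{equation}\label{E:logistic}
|\varphi^{(i)}(u+x)|\le C_i'\,\varphi(u)\qquad(u\in\R,\ |x|\le1,\ i\ge0).
\end{equation}
For $\lambda\in(0,1]$, define the $\R^r$-valued functions $\gamma_k\equiv c_k(\lambda\tfrac{\mathrm d}{\mathrm du})\varphi$. They do not depend on $\theta$, and they satisfy $\int\gamma_k=a_k$ and $\norm{\gamma_k-a_k\varphi}\le C\lambda\varphi$ pointwise. Fix $\lambda$, independently of $\ve$ and $\theta$, so that $\norm{\lambda h}\le1$ and $C\lambda\le\min_{k,w}p_k(w)/12$.

Let $R(u)\equiv\sum_k\gamma_k(u+\lambda h_k)$ and $\widetilde\Phi(t)\equiv\sum_kc_k(t)\sum_{i<m}(th_k)^i/i!$. The polynomial $\widetilde\Phi$ has bounded degree, and $\widetilde\Phi-\Phi_{c,h}=O(\ve^m)$. Taylor's theorem and \eqref{E:logistic} give
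\[
\norm{R-\widetilde\Phi(\lambda\tfrac{\mathrm d}{\mathrm du})\varphi}\le C\ve^m\varphi .
\]
Let $\widetilde\Phi_{>q}$ consist of the terms of $\widetilde\Phi$ of degree greater than $q$, so that it is zero when $q=\infty$. Put
\[
\zeta\equiv R-\widetilde\Phi_{>q}(\lambda\tfrac{\mathrm d}{\mathrm du})\varphi .
\]
By (a), $\norm\zeta\le C\ve^m\varphi$. If $q=\infty$, then $R-\zeta=0$. Otherwise, integration by parts shows that the moments of $R-\zeta$ of orders $0,\dots,q$ vanish. In both cases $\int\zeta=\int R=\sum_ka_k=0$.

With the convention $\gamma_k^0=\zeta^0=0$, define
\begin{equation}\label{E:density}
f_\theta(y,k|w)\equiv p_k(0)\varphi(y)+\gamma_k^w(y)-\one_{k=K}\,\zeta^w(y-\lambda h_K).
\end{equation}
This function has integral $p_k(w)$. For small $\ve$, its ratio to $p_k(w)\varphi(y)$ lies in $[5/6,7/6]$. Together with the given law of $W$, it defines a law $P_\theta$ with $(X,W)\sim p$ and $\E[e^{|Y|}]\le3/2$.

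Given $W=w$, the variable $Y-\lambda h_X$ has density $\sum_kp_k(0)\varphi(u+\lambda h_k)$, plus $(R^w-\zeta^w)(u)$ if $w\ge1$. Its first $q$ conditional moments, or its whole conditional law if $q=\infty$, therefore do not depend on $w$. Its mean is $-\lambda\sum_kp_k(0)h_k$. Put
\[
g_\theta\equiv\lambda h-\lambda\Big(\sum_kp_k(0)h_k\Big)(1,\dots,1)=O(\ve).
\]
For small $\ve$ we then have $(P_\theta,g_\theta)\in\M_q(p)$ for every $\theta$. By Lemma \ref{L:regular} we may make each pair regular, changing its densities by at most $\ve^m\varphi$ and keeping them above $p_k(w)\varphi/2$.

The first two terms of \eqref{E:density} do not depend on $\theta$. Hence $|f_\theta-f_0|\le C\ve^m\varphi$ and $\chi^2(P_\theta,P_0)\le C\ve^{2m}$. The $\chi^2$ divergence bounds the Kullback--Leibler divergence, so Pinsker's inequality bounds the total variation distance between the laws of the two samples by $C\sqrt n\,\ve^m$. Take $\ve=\ve_0n^{-1/(2m)}$, with $\ve_0$ so small that the preceding requirements hold and this distance is at most $(1-\alpha)/2$.

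Let $C_n$ be honest over the regular pairs. By (b), $P_0(x\in C_n)\ge(1-\alpha)/2$ for every $x$ in an interval of length $\lambda\kappa\ve$. Integrating over $x$, as in Pratt \cite{P1961}, gives $\E_{P_0}[\Leb(C_n)]\ge(1-\alpha)\lambda\kappa\ve/2$.
\end{proof}

In both applications of Lemma \ref{L:transfer} we shall have, for some $j\ge2$,
\begin{equation}\label{E:contrast}
h_1-h_2=\ve\cos(\theta+2\pi/j)-\ve\cos(\theta+4\pi/j)=2\ve\sin(\pi/j)\sin(\theta+3\pi/j),
\end{equation}
which gives (b).

\subsection{Proof of Theorem \ref{T:lower} and Corollary \ref{C:main}}

Write $\bar a\neq0$ for the common value of $a_1,\dots,a_j$, and put $l\equiv d+2-j=K-j-(r-1)$. The $K-j+1$ vectors $j\bar a,a_{j+1},\dots,a_K$ span $\R^r$ and sum to zero. So $K-j\ge r$, which means that $l\ge1$ and $j\le d+1$. Choose $S\subset\{j+1,\dots,K\}$, of size $r-1$, such that $\bar a$ and $(a_k)_{k\in S}$ form a basis. Label the remaining $l$ elements of $\{j+1,\dots,K\}$ as $k_0,\dots,k_{l-1}$.

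\emph{Step 1: the tied categories.} For $\nu\ge0$, the function
\[
T_\nu(\theta)\equiv\sum_{k=1}^j\cos^\nu(\theta+2\pi k/j)
\]
is an even trigonometric polynomial of degree at most $\nu$ with period $2\pi/j$. It is therefore a polynomial in $\cos j\theta$ of degree at most $\nu/j$. It follows that $\ve^\nu T_\nu(\theta)$ is a polynomial in $\ve$ and $\ve^j\cos j\theta$. Also $T_0=j$ and $T_1=0$. Keeping the terms with $\nu<jl$ in the exponential series, we obtain a polynomial $F(t,s)$, with coefficients polynomial in $\ve$, such that $F\equiv j$ modulo $t^2$ and
\begin{equation}\label{E:block}
\sum_{k=1}^je^{t\ve\cos(\theta+2\pi k/j)}=F(t,\ve^j\cos j\theta)+O(\ve^{jl}).
\end{equation}

\emph{Step 2: cancellation.} Treat $s$ as an indeterminate. Put $H_{k_0}(s)\equiv0$, and $H_{k_i}(s)\equiv s^i$ for $1\le i<l$. By the choice of $S$, there are unique real polynomials $H_*$ and $(H_k)_{k\in S}$ with
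\[
j\bar aH_*(s)+\sum_{k\in S}a_kH_k(s)=-\sum_{i=1}^{l-1}a_{k_i}s^i .
\]
They vanish at $s=0$. Define
\[
G(t,s)\equiv\bar a\,e^{tH_*(s)}F(t,s)+\sum_{k\in S}a_ke^{tH_k(s)}=\sum_{i\ge0}G_i(t)s^i .
\]
Each $G_i$ is an $\R^r$-valued polynomial in $t$ and $\ve$. Since the shifts sum to zero,
\begin{equation}\label{E:G}
G(t,s)\equiv-\sum_{i=0}^{l-1}a_{k_i}-t\sum_{i=1}^{l-1}a_{k_i}s^i\pmod{t^2}.
\end{equation}
In particular, $t$ divides $G_i$ for $i\ge1$.

Set $c_k\equiv a_k$ for $k\in[j]\cup S$. For $i=1,\dots,l-1$ in turn, and then for the index $k_0$, set
\[
c_{k_i}\equiv-\frac{G_i}t-\sum_{\nu\mid i,\ \nu<i}c_{k_\nu}\frac{t^{i/\nu-1}}{(i/\nu)!},
\qquad c_{k_0}\equiv-G_0-\sum_{i=1}^{l-1}c_{k_i}.
\]
These are polynomials in $t$ and $\ve$, and \eqref{E:G} gives $c_k(0)=a_k$ for all $k$. Now consider
\begin{equation}\label{E:total}
G(t,s)+\sum_{i=0}^{l-1}c_{k_i}(t)\,e^{tH_{k_i}(s)} .
\end{equation}
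Its coefficient of $s^0$ is $G_0+\sum_{i=0}^{l-1}c_{k_i}=0$. For $1\le i<l$, its coefficient of $s^i$ is
\[
G_i+\sum_{\nu\mid i}c_{k_\nu}\frac{t^{i/\nu}}{(i/\nu)!}=0 .
\]
Hence the coefficient of each power of $t$ in \eqref{E:total} is a polynomial in $s$ and $\ve$ that is divisible by $s^l$.

\emph{Step 3: conclusion.} Substitute $s=\ve^j\cos j\theta$, and put
\[
h_k\equiv\ve\cos(\theta+2\pi k/j)+H_*(s)\quad(k\le j),\qquad h_k\equiv H_k(s)\quad(k>j).
\]
Then $h=O(\ve)$ and \eqref{E:contrast} holds. By \eqref{E:block}, $\Phi_{c,h}$ differs from \eqref{E:total} by $O(\ve^{jl})$. By Step 2, \eqref{E:total} is itself $O(\ve^{jl})$. Lemma \ref{L:transfer}, with $q=\infty$ and $m=jl$, proves the theorem.

For the corollary, take $j=\lceil(d+2)/2\rceil\ge2$, so that $j(d+2-j)=m_d$, and combine the theorem with Theorem \ref{T:upper}. We have $2m_d\ge(d^2+4d+3)/2>(d^2+d+2)/2=M$. Finally, $m_d=M=2$ when $d=1$, and $m_d=M=4$ when $d=2$. \qed

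\subsection{Proof of Theorem \ref{T:moments}}

Write $\bar a$ for the common shift of categories $1,\dots,K-1$, and put $z_\nu\equiv\ve^\nu\cos\nu\theta$. A \emph{term of order $\nu$} is a series $t^2\beta(t)z_\nu$ with $\beta$ bounded. We divide the categories into blocks, each of which trades some terms for terms of much higher order. Let $S(j,b)$ be the set of integers within distance $b$ of a positive multiple of $j$.

\begin{lemma}\label{L:bessel}
Let $j\ge3$, $0\le b<j/2$ and $\nu\ge1$ be integers, and let $\beta_1,\dots,\beta_b$ be bounded series. Put $h_k\equiv\ve^\nu\cos(\nu\theta+2\pi k/j)$ for $k\in[j]$. There are bounded series $c_k$ and $\beta_i'$, with $c_k(0)=\bar a$ and $\beta_0'(0)=j\bar a$, such that
\[
\sum_{i=1}^bt^{i+1}\beta_i\,z_{i\nu}+\sum_{k=1}^jc_ke^{th_k}=\beta_0'+\sum_{i\in S(j,b)}t^i\beta_i'\,z_{i\nu}.
\]
\end{lemma}

\begin{proof}
We use the expansion $e^{x\cos\phi}=I_0(x)+2\sum_{i\ge1}I_i(x)\cos i\phi$ in modified Bessel functions. Here $I_i(x)=x^i\widetilde I_i(x)$, where $\widetilde I_i$ is a power series with nonzero constant term. Put $x\equiv\ve^\nu t$, so that
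\[
I_i(x)\cos(i\nu\theta)=t^i\,\widetilde I_i(x)\,z_{i\nu}.
\]
Both $\widetilde I_i(x)$ and its reciprocal are bounded series in $t$. Define
\[
B_s\equiv-\frac{t\,\beta_s}{j\,\widetilde I_s(x)}\quad(1\le s\le b),\qquad c_k\equiv\bar a+\sum_{s=1}^bB_s\cos(2\pi sk/j).
\]
For integers $s$ and $i$, with congruences taken modulo $j$,
\[
\sum_{k=1}^j\cos(2\pi sk/j)\cos(i\phi+2\pi ik/j)=\frac j2\big(\one_{i\equiv s}+\one_{i\equiv-s}\big)\cos i\phi .
\]
For $1\le s\le b$ the two congruences exclude each other, and neither holds at $i=0$. Therefore
\[
\sum_{k=1}^jc_ke^{th_k}=j\bar aI_0(x)+2j\bar a\sum_{\substack{i\ge1\\ i\equiv0}}I_i(x)\cos(i\nu\theta)
+j\sum_{s=1}^bB_s\sum_{\substack{i\ge1\\ i\equiv\pm s}}I_i(x)\cos(i\nu\theta).
\]
In the last sum, the contribution of $i=s$ is $-t^{s+1}\beta_sz_{s\nu}$. Every other index $i\ge1$ that occurs belongs to $S(j,b)$. Take $\beta_0'=j\bar aI_0(x)$.
\end{proof}

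We call one application of the lemma a \emph{block} with parameters $(j,b,\nu)$. It uses $j$ categories. Every $i\in S(j,b)$ satisfies $i\ge j-b\ge2$. Apart from $\beta_0'$, a block therefore leaves one term of order $i\nu$ for each $i\in S(j,b)$. Modulo $t^{q+1}$, only the indices $i\le q$ matter. In particular:
\begin{enumerate}
\item[($*$)] modulo $t^{q+1}$, a block $(j,1,\nu)$ replaces a term of order $\nu$ by at most $3(q+1)/j$ terms, each of order at least $(j-1)\nu$.
\end{enumerate}

Suppose that we have placed disjoint blocks in $[K-1]$, that the first has parameters $(j,0,1)$ and occupies categories $1,\dots,j$, and that all terms left at the end have order at least $m$. Give each unused category $k<K$ the values $h_k=0$ and $c_k=\bar a$. Put $h_K=0$, and let $-c_K$ be the sum of the series $\beta_0'$ of all the blocks and the constants $\bar a$ of the unused categories. Then $c_K(0)=-(K-1)\bar a=a_K$, and $\Phi_{c,h}=O(\ve^m)$ modulo $t^{q+1}$. This remains true when each $c_k$ is truncated at degree $q$. Also $h=O(\ve)$, and \eqref{E:contrast} holds. Lemma \ref{L:transfer} then gives the lower bound with exponent $m$. It remains to choose the blocks.

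\emph{Part (i).} Put $A\equiv\lfloor j/(3\sqrt q)\rfloor$ and $b\equiv\lfloor q/j\rfloor$. The hypotheses give $A\ge1$ and $1\le b\le j/9$.

Start with a block $(j,0,1)$. Modulo $t^{q+1}$, and apart from $\beta_0'$, it leaves $\sum_{i=1}^bt^{ij}\beta'_{ij}z_{ij}$. Since $ij\ge i+1$, one block $(j,b,j)$ cancels this whole sum. The second block leaves one term of order $ij$ for each $i\in S(j,b)$. Those with $i\ge Aj$ already have order at least $Aj^2$. There are at most $A(2b+1)\le3Ab$ others, and each has order at least $(j-b)j\ge j^2/2$. Remove each of these, as in ($*$), with a block of size $2A+1\le3A$. The new terms have order at least $2A\cdot j^2/2=Aj^2=m$.

The number of categories used is at most $2j+9A^2b$. Since $9A^2b\le(j^2/q)(q/j)=j$, this is at most $3j\le K-1$.

\emph{Part (ii).} Put $N_s\equiv(8L)^{2^s-1}$, so that $N_0=1$ and $N_s=8LN_{s-1}^2$. For $1\le s\le L$, put
\[
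x_s\equiv\frac{K-1}{LN_{s-1}}=\frac{8(K-1)}{(8L)^{2^{s-1}}},\qquad j_s\equiv\lfloor x_s\rfloor .
\]
The hypothesis gives $x_s\ge8$. Hence $j_s\ge3x_s/4$ and $j_s-1\ge x_s/2\ge K/(8L)^{2^{s-1}}$.

Stage $1$ is a single block $(j_1,0,1)$. At stage $s=2,\dots,L$, remove each term left by the previous stage with a block of size $j_s$, as in ($*$). As $q=K+1$, each block at stage $s\ge1$ leaves at most
\[
\frac{3(K+2)}{j_s}\le\frac{4(K+2)}{x_s}\le8LN_{s-1}
\]
terms. By induction, stage $s$ uses at most $N_{s-1}$ blocks and leaves at most $N_s$ terms. It uses at most $N_{s-1}j_s\le(K-1)/L$ categories, so all $L$ stages fit into $[K-1]$. The terms left at the end have order at least
\[
\prod_{s=1}^L(j_s-1)\ge\frac{K^L}{(8L)^{2^L-1}}\ge K^{L-1},
\]
as required. \qed

\end{document}
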